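\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Sharp Rates for Value Iteration Through Hitting Times:\\ A Two-Thirds Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the optimal policy is irreducible, the error of Value Iteration with a learning rate approaches a constant vector faster than discounting explains. Mustafin, Colla, Olshevsky and Paschalidis expressed this gain in an $L^2$ norm weighted by an absolute probability sequence, with a rate that depends on the run. In this work, we determine how large a gain the optimal policy can guarantee. Let its chain have maximal hitting time $H$ and mixing time $\tau$. For a fixed discount factor and a fixed learning rate below one, the reciprocal of the gain lies between constant multiples of $H$ and of $H+(H\tau)^{2/3}$. A two-action MDP on a cycle attains the second expression throughout the possible range of $H$ and $\tau$. For reversible chains and learning rates at most $1/2$, we compute the gain exactly from a grounded Laplacian.
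\end{abstract}

\section{Introduction}

Value Iteration \citep{bellman} solves a discounted Markov Decision Process (MDP) by iterating a contraction whose factor is the discount $\gamma$. Adding a constant to all values does not change the greedy policy, so it is enough for the error to become nearly constant, and mixing can make this happen sooner. Geometric convergence of this kind goes back at least to \citet{schweitzer}, and \citet{akian} give explicit rates with a learning rate when all policies are irreducible. A recent line of work makes assumptions on the optimal policy alone. It obtains an extra contraction factor in the span seminorm \citep{connected,geometric,revisiting} and, through absolute probability sequences, in a weighted $L^2$ norm \citep{source}. These factors depend on the run, through the ratio of the action gap to the error or through the weights. The closest explicit estimate is for average reward. There, \citet[Lemma C.2]{zurek} bound the span error by $O(H)$ times the Bellman residual, where $H$ is the maximal hitting time of an irreducible optimal policy. With a fixed learning rate below one, the residual is $O(t^{-1/2})$ \citep{baillon,cominetti,leeryu}, so the error halves in $O(H^2)$ steps.

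In this work, we ask how far the rate of \citet{source} can be improved if it must hold for every MDP with a given optimal chain. We show that no chain guarantees a gain above $18/H$ per step, however fast it mixes. We then replace $H^2$ by $H+(H\tau)^{2/3}$, where $\tau$ is the mixing time, and construct an example showing that this order is optimal, including its dependence on the learning rate. In particular, there is an $n$-state chain that hits and mixes in $O(n)$ steps, for which the gain has order $n^{-4/3}$ with a learning rate and $n^{-2}$ without one. All our impossibility results hold in the weighted norm of \citet{source}.

\section{Mathematical setting}

An MDP has $n\ge2$ states, finitely many actions, rewards $r(s,a)$, transition probabilities $P(\cdot|s,a)$ and a discount factor $\gamma\in(0,1)$. With a learning rate $\alpha\in(0,1]$, Value Iteration computes
\begin{equation}\label{eq:vi}
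V_{t+1}[s]=(1-\alpha)V_t[s]+\alpha\max_a\Big(r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_t[s']\Big).
\end{equation}
Its error is $e_t=V_t-V^*$, where $V^*$ is the optimal value vector. We write $\max x$ for the largest entry of $x$, and $\spn(x)=\max x-\min x$. Inequalities between vectors, maxima and minima of two vectors, and positive parts $x_+$ are entrywise. We keep the assumption of \citet{source}.

\begin{assumption}\label{as:main}
There is exactly one optimal policy, and its transition matrix $P^*$ is irreducible and aperiodic.
\end{assumption}

Let $\mu$ be the stationary distribution of $P^*$, with smallest entry $\mu_{\min}$, and put
\[
\gamma_\alpha=1-\alpha+\alpha\gamma,\qquad
\beta=\frac{\alpha\gamma}{\gamma_\alpha},\qquad
\sigma^2=\beta(1-\beta),\qquad
\kappa=\frac{\beta}{1-\beta},\qquad
K=(1-\beta)I+\beta P^*.
\]
For $\alpha=1$ we read $\kappa=1/\sigma=\infty$. Let $\{X_j\}$ be the Markov chain with matrix $K$, and let $T_s=\min\{j\ge0:X_j=s\}$. The \emph{hitting time} and the \emph{mixing time} are
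\[
H=\max_{s,s'}\E_{s'}T_s,\qquad
\tau=\min\big\{t:\ \spn(K^tx)\le\tfrac12\spn(x)\text{ for all }x\big\}.
\]
The usual total variation mixing time lies between $\tau$ and $2\tau$ \citep[Chapter 4]{levin}. The number $H$ is $1/\beta$ times the hitting time of $P^*$, so $H\ge1/\beta$. Finally, $K^{(s)}$ denotes $K$ with row and column $s$ deleted.

\section{Our Approach}

\citet{source} write the error dynamics as $e_{t+1}=\gamma_\alpha M_te_t$. Each row of $M_t$ is a convex combination of the corresponding rows of $K$ and of $(1-\beta)I+\beta P_t$, where $P_t$ is the matrix of the greedy policy. They take an \emph{absolute probability sequence}, that is, probability vectors with $p_{t+1}^\top M_t=p_t^\top$, and measure
\[
\Delta_t=e_t-(p_t^\top e_t)\one\qquad\text{in the norm}\qquad \|x\|_{p_t}^2=\sum_sp_t[s]\,x[s]^2 .
\]
Their main estimate is
\begin{equation}\label{eq:source}
\|\Delta_t\|_{p_t}^2\le\big(\gamma_\alpha^2(1-\lambda)\big)^t\|\Delta_0\|_{p_0}^2,
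\end{equation}
with $\lambda$ determined by the run. We study the best rate that does not depend on the run.

\begin{definition}
Fix $\alpha$ and $\gamma$. A number $\lambda\in[0,1)$ is \emph{admissible} for an MDP if there is a finite $C$ such that
\[
\|\Delta_t\|_{p_t}\le C\big(\gamma_\alpha(1-\lambda)\big)^t\spn(e_0)
\]
for all $V_0$, all $t$, and all choices of $\{M_t\}$ and $\{p_t\}$. The \emph{guaranteed gain} $\lambda^*$ of a chain $P^*$ is the supremum of the numbers admissible for every MDP that satisfies Assumption~\ref{as:main} with this chain.
\end{definition}

We always have $\|\Delta_t\|_{p_t}\le\spn(e_t)$. Hence, if \eqref{eq:source} holds with a $\lambda$ depending only on $P^*$, $\alpha$ and $\gamma$, then $\lambda\le2\lambda^*$. This remains true if \eqref{eq:source} is given a prefactor depending on the whole MDP. Our positive results bound $\spn(e_t)$ in terms of $\spn(e_0)$, so they do not involve the weights.

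We work with the rescaled error $x_t=\gamma_\alpha^{-t}e_t$. Let $\delta(s,a)=V^*[s]-r(s,a)-\gamma\sum_{s'}P(s'|s,a)V^*[s']\ge0$ be the action gaps. Then \eqref{eq:vi} becomes
\begin{equation}\label{eq:x}
x_{t+1}=(1-\beta)x_t+\beta F_t(x_t),\qquad
F_t(x)[s]=\max_a\Big(\sum_{s'}P(s'|s,a)x[s']-\frac{\delta(s,a)}{\gamma\gamma_\alpha^t}\Big).
\end{equation}
Optimal actions have gap zero, and $\gamma_\alpha<1$. Therefore
\begin{equation}\label{eq:F}
P^*x\le F_t(x)\le(\max x)\one,\qquad F_{t+1}(x)\le F_t(x),\qquad F_t(x)-F_t(x')\le\max(x-x')\one .
\end{equation}
In particular $x_{t+1}\ge Kx_t$. The sequence $\max x_t$ is nonincreasing, while $\min x_t$ and $\mu^\top x_t$ are nondecreasing.

The following picture guides the proofs. The entries of $x_t$ rise toward the maximum at least as fast as the optimal chain finds the state where the maximum sits. Suboptimal actions can move this state, so the chain chases a moving target, as in \citet{oliveira} and \citet{sousi}. A learning rate limits the motion: at time $t$, the maximizing state must have been nearly maximal for about $\sqrt t$ steps. The chain gets a fresh attempt every $\tau+\sqrt t$ steps, and each succeeds with probability at least of order $\sqrt t/H$. Solving $t=(\tau+\sqrt t)H/\sqrt t$ gives the scale $H+(H\tau)^{2/3}$. For the matching example, we build a peak that travels at the speed of the optimal chain. The main difficulty is to show that it stays narrow forever, although the learning rate keeps smoothing it.

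\section{Main result}

Define
\[
\mathcal T(H,\tau)=H+\min\big\{H\tau,\ \kappa^{1/3}(H\tau)^{2/3}\big\}.
\]
We have not tried to optimize the absolute constants below.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, for every $V_0$ and every $t\ge0$,
\begin{equation}\label{eq:upper}
\spn(e_t)\le 2^{\,1-t/(500\,\mathcal T(H,\tau))}\,\gamma_\alpha^t\spn(e_0).
\end{equation}
Moreover, every irreducible aperiodic chain satisfies
\[
\max\Big\{\frac H{18},\ \frac{n-1}{18\beta}\Big\}\ \le\ \frac1{\lambda^*}\ \le\ 1000\,\mathcal T(H,\tau).
\]
\end{theorem}

The upper estimate is attained by a simple family. On the states $\mathbb Z_n$, let $S$ be the shift, $(Sx)[i]=x[i+1]$. For $q\in(0,1]$, the \emph{cycle with restarts} is
\begin{equation}\label{eq:cycle}
P^*=(1-q)S+\frac qn\one\one^\top .
\end{equation}
The hard MDP has one further action, which follows $S$ without restarting and costs one unit of reward.

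\begin{theorem}\label{thm:tight}
There are absolute constants $c,C_0>0$ with the following property. Let $\alpha\in(0,1]$, $\gamma\in(0,1)$, $H_0\ge C_0/\beta$ and $C_0/\beta\le\tau_0\le\kappa H_0^2$. Then some cycle with restarts has $H\le H_0$, $\tau\le\tau_0$ and
\[
\frac1{\lambda^*}\ge c\,\mathcal T(H_0,\tau_0).
\]
\end{theorem}

The upper restriction on $\tau_0$ loses only a constant, because every chain has $\tau\le17\kappa H^2$ (Lemma~\ref{lem:rise}). The two theorems have the following consequences.

\begin{corollary}\label{cor:main}
Fix $\alpha$ and $\gamma$.
\begin{enumerate}
\item[(a)] The cycle with restarts with $q=1/n$ has $H,\tau=O(n)$. Its guaranteed gain is $\Theta(n^{-4/3})$ if $\alpha<1$, and $\Theta(n^{-2})$ if $\alpha=1$.
\item[(b)] If $(n-1)(1-\alpha)(1-\gamma)>18\alpha\gamma$, then every irreducible aperiodic chain on $n$ states has $\gamma_\alpha(1-\lambda^*)>\gamma$. Thus no such chain guarantees even the classical rate $\gamma$.
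\end{enumerate}
\end{corollary}

\section{Proofs}

We begin with two elementary lemmas. Write $b_\ell(j)=\binom\ell j\beta^j(1-\beta)^{\ell-j}$.

\begin{lemma}\label{lem:binom}
For $\ell\ge1$ and $0\le j\le\ell$,
\[
\text{(a)}\quad b_\ell(j)\le\frac1{\sigma\sqrt\ell},\qquad\qquad
\text{(b)}\quad (1-\beta)b_{\ell+1}(j)+\beta b_{\ell+1}(j+1)\ge\frac{\ell+1}{\ell+2}\,b_\ell(j).
\]
\end{lemma}
\begin{proof}
For $|u|\le\pi$ we have $|1-\beta+\beta e^{\mathrm iu}|^2=1-4\sigma^2\sin^2(u/2)\le e^{-4\sigma^2u^2/\pi^2}$. Fourier inversion gives
\[
b_\ell(j)\le\frac1{2\pi}\int_{\mathbb R}e^{-2\sigma^2\ell u^2/\pi^2}\,du=\sqrt{\frac{\pi}{8\sigma^2\ell}},
\]
which proves (a). The left side of (b) equals
\[
b_\ell(j)\,(\ell+1)\Big(\frac{(1-\beta)^2}{\ell+1-j}+\frac{\beta^2}{j+1}\Big),
\]
and the last factor is at least $1/(\ell+2)$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:hit}
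For every state $s$ and every integer $0\le w\le3H$,
\[
\Var_\mu(T_s)\ge\tfrac13(\E_\mu T_s)^2,\qquad \Prob_\mu(T_s\le w)\ge\frac{w+1}{8H}.
\]
\end{lemma}
\begin{proof}
By stationarity,
\[
\Prob_\mu(T_s=j+1)\le\Prob_\mu(X_1,\dots,X_j\ne s,\ X_{j+1}=s)=\Prob_\mu(T_s=j).
\]
So the law of $T_s$ is a mixture of uniform laws on $\{0,\dots,U\}$, with $U$ random. Then $\E_\mu T_s=\E U/2$ and $\E_\mu T_s^2\ge\E U^2/3\ge\frac43(\E_\mu T_s)^2$. This gives the first claim.

By Markov's inequality, the first $\lceil2H\rceil\le3H$ values of $T_s$ carry probability at least $1/2$. Monotonicity gives $\Prob_\mu(T_s\le w)\ge\frac12\min\{1,(w+1)/(3H)\}$. The second claim follows because $w+1\le4H$.
\end{proof}

The next lemma lets us ignore both the action gaps and the weights when we construct slow examples. For a stochastic matrix $Q$, define the \emph{gapless iteration}
\begin{equation}\label{eq:gapless}
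x_{t+1}=(1-\beta)x_t+\beta\max\{P^*x_t,\,Qx_t\}.
\end{equation}

\begin{lemma}\label{lem:transfer}
Fix $Q$ and $c,\rho>0$. Suppose that for every $t$ some solution of \eqref{eq:gapless} has $\spn(x_t)\ge c\rho^t\spn(x_0)>0$. Then $\lambda^*\le1-\rho$.
\end{lemma}
\begin{proof}
Consider the MDP whose first action follows $P^*$ with reward $0$ and whose second follows $Q$ with reward $-1$. It has $V^*=0$ and satisfies Assumption~\ref{as:main}. Fix $t$ and the corresponding solution, and start Value Iteration at $V_0=Lx_0$ with $L\ge0$. If both rewards were zero, the iterates would be $L\gamma_\alpha^jx_j$. Induction on $j$ therefore gives
\begin{equation}\label{eq:sandwich}
L\gamma_\alpha^jx_j-\frac{\one}{1-\gamma}\le e_j\le L\gamma_\alpha^jx_j .
\end{equation}
The function $L\mapsto\spn(e_t)$ is continuous, vanishes at $0$, and is unbounded by \eqref{eq:sandwich}. Choose $L$ so that $\spn(e_t)=1$.

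For $j\ge t$ we have $\gamma\spn(e_j)<1$, so the first action is the only greedy one and $M_j=K$. Every absolute probability sequence then satisfies $p_t^\top=p_{t+j}^\top K^j$ for all $j$, which forces $p_t=\mu$. Hence $\|\Delta_t\|_{p_t}\ge\sqrt{\mu_{\min}}/2$. Also, \eqref{eq:sandwich} gives $L\gamma_\alpha^t\spn(x_t)\le2/(1-\gamma)$. Combining these,
\[
\|\Delta_t\|_{p_t}\ge\frac{(1-\gamma)\sqrt{\mu_{\min}}}4\,L\gamma_\alpha^t\spn(x_t)
\ge\frac{c(1-\gamma)\sqrt{\mu_{\min}}}4\,(\gamma_\alpha\rho)^t\spn(e_0).
\]
Since $t$ is arbitrary, no $\lambda>1-\rho$ is admissible for this MDP.
\end{proof}

Thus each of our impossibility results is witnessed by one two-action MDP, for every choice of weights. Only $V_0$ varies with $t$. It must be large compared with the action gap, since the iteration is linear once the span of the error falls below that gap.

\begin{lemma}\label{lem:eigen}
Let $\rho$ be the spectral radius of some $K^{(s)}$, or the modulus of an eigenvalue of $K$ other than $1$. Then $\lambda^*\le1-\rho$.
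\end{lemma}
\begin{proof}
We may assume $\rho>0$. In the first case, let $Q$ agree with $P^*$ except that $s$ is absorbing. Let $f\ge0$ be a Perron eigenvector of $K^{(s)}$, extended by $f[s]=0$. Then $x_t=-\rho^tf$ solves \eqref{eq:gapless}.

In the second case, take $Q=P^*$, a corresponding complex eigenvector $f$, and states with $f[s]\ne f[s']$. For each $t$, one of the choices $x_0=\operatorname{Re}f$ and $x_0=\operatorname{Im}f$ gives $\spn(K^tx_0)\ge\frac12\rho^t|f[s]-f[s']|$. Lemma~\ref{lem:transfer} applies in both cases.
\end{proof}

We now show that one of these two obstructions is always present on the scale of the hitting time.

\begin{lemma}\label{lem:ceiling}
We have $\lambda^*\le18/H$ and $\lambda^*\le18\beta/(n-1)$.
\end{lemma}
\begin{proof}
Let $\theta_1,\dots,\theta_{n-1}$ be the eigenvalues of $K$ other than $1$, with multiplicity. Kemeny's identity \citep[Chapter 4]{kemeny} states that, for every starting state $s'$,
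\[
\sum_s\mu[s]\,\E_{s'}T_s=\sum_i\frac1{1-\theta_i}=:t_\odot .
\]
Choose $s$ maximizing $m=\E_\mu T_s$. Averaging the identity over $s'\sim\mu$ gives $t_\odot\le m$. Passing through an intermediate state drawn from $\mu$ gives $H\le t_\odot+m\le2m$. Each $1-\theta_i$ equals $\beta(1-\theta)$ for some $\theta\neq1$ with $|\theta|\le1$, and $\operatorname{Re}\frac1{1-\theta}\ge\frac12$. Hence $m\ge t_\odot\ge(n-1)/(2\beta)$. It remains to prove $\lambda^*\le9/m$.

Let $\nu_1,\dots,\nu_{n-1}$ be the eigenvalues of $K^{(s)}$, and let $\rho<1$ be the largest of all $|\theta_i|$ and $|\nu_i|$. Splitting at the first visit to $s$ gives, for $|z|<1$,
\[
\frac{\mu[s]}{1-z}=\sum_{j\ge0}z^j\,\Prob_\mu(X_j=s)=\E_\mu\big[z^{T_s}\big]\cdot(I-zK)^{-1}[s,s].
\]
By Cramer's rule,
\[
\E_\mu\big[z^{T_s}\big]=\mu[s]\prod_{i=1}^{n-1}\frac{1-\theta_iz}{1-\nu_iz},
\]
and both sides are analytic near $z=1$. Put $z=e^u$ and differentiate the logarithm twice at $u=0$:
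\[
m=\sum_i\frac1{1-\nu_i}-t_\odot,\qquad
\Var_\mu(T_s)=\sum_i\frac{\nu_i}{(1-\nu_i)^2}-\sum_i\frac{\theta_i}{(1-\theta_i)^2}.
\]
If $|\nu|\le\rho$, then
\[
\Big|\frac{\nu}{(1-\nu)^2}\Big|\le\frac1{|1-\nu|^2}
=\frac1{1-\operatorname{Re}\nu}\operatorname{Re}\frac1{1-\nu}
\le\frac1{1-\rho}\operatorname{Re}\frac1{1-\nu}.
\]
Together with Lemma~\ref{lem:hit}, this yields
\[
\frac{m^2}3\le\Var_\mu(T_s)\le\frac{m+2t_\odot}{1-\rho}\le\frac{3m}{1-\rho}.
\]
So $1-\rho\le9/m$, and Lemma~\ref{lem:eigen} finishes the proof.
\end{proof}

For the convergence bound, we need to know that no entry of $x_t$ rises quickly. The recursion in the next proof is due to \citet{baillon} and \citet{cominetti}, who treat a fixed nonexpansive map. Our maps $F_t$ vary with $t$. They decrease, however, and this preserves the side of the estimate that we need.

\begin{lemma}\label{lem:rise}
Let $\alpha<1$. Every solution of \eqref{eq:x} satisfies $\max(x_{t+1}-x_t)\le2\sqrt{\kappa/t}\,\spn(x_0)$ for $t\ge1$. Consequently $\tau\le17\kappa H^2$.
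\end{lemma}
\begin{proof}
Take two independent sequences of Bernoulli$(\beta)$ trials, and let $B_j$ and $B'_j$ count their successes up to time $j$. Put $\phi(i,j)=\E\sgn(B_j-B'_i)$. We claim that
\begin{equation}\label{eq:claim}
\max(x_j-x_i)\le\phi(i,j)\spn(x_0)\qquad(0\le i<j).
\end{equation}
Let $\omega_j$ be the law of the last success among trials $1,\dots,j$, with value $0$ if there is none. Put $z_0=x_0$ and $z_k=F_{k-1}(x_{k-1})$. Unrolling \eqref{eq:x} gives $x_j=\sum_k\omega_j(k)z_k$ and
\[
x_j-x_i=\sum_{k=i+1}^j\omega_j(k)(z_k-x_i)=\sum_{k=i+1}^j\sum_{l=0}^i\omega_j(k)\,\omega_i(l)\,(z_k-z_l).
\]
By \eqref{eq:F}, we have $\max(z_k-z_0)\le\spn(x_0)$, and $\max(z_k-z_l)\le\max(x_{k-1}-x_{l-1})$ for $1\le l<k$.

Now let $k$ and $l$ be the last successes counted by $B_j$ and $B_i'$. The event $k\le i$ contributes zero to $\phi(i,j)$, by symmetry. If $k>i$ and $l=0$, the sign is $1$. If $k>i$ and $l\ge1$, then $B_j-B_i'=B_{k-1}-B'_{l-1}$. Thus
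\[
\phi(i,j)=\sum_{k=i+1}^j\omega_j(k)\Big(\omega_i(0)+\sum_{l=1}^i\omega_i(l)\,\phi(l-1,k-1)\Big),
\]
and \eqref{eq:claim} follows by induction on $i$. By Lemma~\ref{lem:binom}(a),
\[
\phi(t,t+1)=\beta\,\Prob\big(B_t-B'_t\in\{-1,0\}\big)\le\frac{2\beta}{\sigma\sqrt t}=2\sqrt{\kappa/t}.
\]

For the last assertion, apply this to an MDP with one action, so that $x_t=K^tx_0$. Let $s$ maximize and $s'$ minimize $x_t$. Dynkin's formula gives
\[
\spn(x_t)=\E_{s'}\sum_{j<T_s}(Kx_t-x_t)[X_j]\le2H\sqrt{\kappa/t}\,\spn(x_0).
\]
Hence $\tau\le\lceil16\kappa H^2\rceil\le17\kappa H^2$, because $\kappa H^2\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound on $1/\lambda^*$ is Lemma~\ref{lem:ceiling}. To prove \eqref{eq:upper}, we may rescale the rewards and $V_0$ so that $\spn(x_0)=1$. Set
\[
w=\big\lfloor(H\tau/\kappa)^{1/3}\big\rfloor,\quad
t_0=\lceil256\kappa w^2\rceil,\quad
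J=\Big\lfloor\frac{64H}{w+1}\Big\rfloor+1,\quad
N=t_0+J(3\tau+w)+3\tau,
\]
with $w=t_0=0$ if $\alpha=1$. By Lemma~\ref{lem:rise}, $w\le3H$. We will repeatedly use that, for $j\ge3\tau$, every entry of $K^jx_t$ is within $1/8$ of $\mu^\top x_t$.

Suppose that $\spn(x_N)>1/2$. For $t\le N-3\tau$, the inequality $x_N\ge K^{N-t}x_t$ gives $\min x_N\ge\mu^\top x_t-1/8$. Since $\max x_t\ge\max x_N$,
\begin{equation}\label{eq:peak}
\max x_t-\mu^\top x_t>3/8\qquad(t\le N-3\tau).
\end{equation}
Split $[t_0,N-3\tau]$ into $J$ intervals of length $3\tau+w$. Let $[a,b]$ be one of them, and let $s$ maximize $x_b$. For $t\ge a$ put $d_t=x_t-K^{t-a}x_a$. Then $d_a=0$ and $d_{t+1}\ge Kd_t$, so $d_t\ge0$.

For $b-w\le t\le b$ we have $x_t[s]\ge\max x_b-1/8$. This is trivial if $w=0$, and otherwise follows from Lemma~\ref{lem:rise} and $2w\sqrt{\kappa/t_0}\le1/8$. For these $t$ we also have $t-a\ge3\tau$. Using $\mu^\top x_a\le\mu^\top x_b$ and \eqref{eq:peak},
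\[
d_t[s]\ge\big(\max x_b-\tfrac18\big)-\big(\mu^\top x_a+\tfrac18\big)\ge\tfrac18 .
\]
The process $d_{b-j}[X_j]$, $0\le j\le w$, is a nonnegative supermartingale. Start it from $\mu$ and stop it at $\min\{T_s,w\}$. By Lemma~\ref{lem:hit},
\[
\mu^\top x_b-\mu^\top x_a=\mu^\top d_b\ge\tfrac18\,\Prob_\mu(T_s\le w)\ge\frac{w+1}{64H}.
\]
Over $J$ intervals, $\mu^\top x_t$ would increase by more than $1$. This is impossible, since it stays in $[\min x_0,\max x_0]$. Therefore $\spn(x_N)\le1/2$.

To estimate $N$, let $\Xi=\min\{H\tau,\kappa^{1/3}(H\tau)^{2/3}\}$. The choice of $w$ gives $H\tau/(w+1)\le\Xi$ and $t_0\le256\,\Xi+1$. From $w+1\le4H$ we get $J\le68H/(w+1)$ and $\tau\le4\Xi$. Hence
\[
N\le(256\,\Xi+1)+(204\,\Xi+68H)+12\,\Xi\le500\,\mathcal T(H,\tau).
\]
Repeating the argument from $V_N,V_{2N},\dots$ proves \eqref{eq:upper}. Finally, $1-2^{-u}\ge u/2$ on $[0,1]$, so $\lambda^*\ge1/(1000\,\mathcal T(H,\tau))$.
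\end{proof}

We turn to the example. We control the width of the travelling peak by a discrete form of strong log-concavity, in the spirit of the results of \citet{brascamp} on diffusion. Smoothing weakens this property, but subtracting a constant restores it.

\begin{definition}
Let $0<k\le1$. A \emph{$k$-bump} is a function $z:\mathbb Z\to[0,\infty)$ whose support is a finite interval, possibly empty, and which satisfies $z[i]^2\ge(1+k)\,z[i-1]\,z[i+1]$ for all $i$.
\end{definition}

\begin{lemma}\label{lem:bump}
Let $z$ be a $k$-bump.
\begin{enumerate}
\item[(a)] We have $\sum_iz[i]\le7\max z/\sqrt k$.
\item[(b)] Let $\beta\in[0,1]$, $u[i]=(1-\beta)z[i]+\beta z[i+1]$ and $\eta\ge\beta(1-\beta)k\max z$. Then $(u-\eta)_+$ is a $k$-bump.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Moving away from a maximizer $i_0$, the first ratio of consecutive entries is at most $1$. Each later ratio is smaller by a factor of at least $1+k\ge e^{k/2}$. So $z[i_0\pm j]\le e^{-k(j-1)^2/4}\max z$ for $j\ge1$. The sum is at most $(3+2\sqrt{\pi/k})\max z\le7\max z/\sqrt k$.

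(b) Fix $i$. Write $a,b,c,d$ for $z[i-1],\dots,z[i+2]$, and $u_{-1},u_0,u_1$ for $u[i-1],u[i],u[i+1]$. For $\theta\in\{1,1+k\}$ we have $b^2\ge\theta ac$ and $c^2\ge\theta bd$. Since the support is an interval, also $bc\ge\theta^2ad$. With $\sigma^2=\beta(1-\beta)$,
\begin{align}
u_0^2-\theta u_{-1}u_1&=(1-\beta)^2(b^2-\theta ac)+\beta^2(c^2-\theta bd)+\sigma^2(2bc-\theta bc-\theta ad)\nonumber\\
&\ge-\sigma^2bc\,(\theta-1)^2/\theta.\label{eq:loss}
\end{align}
The case $\theta=1$ shows that $u$ is log-concave. Its support is an interval, so $\{u>\eta\}$ is an interval too.

Now let $\theta=1+k$. Since $bc\le\min\{b,c\}\max z\le u_0\max z$, inequality \eqref{eq:loss} gives
\[
u_0^2-\theta u_{-1}u_1\ge-\eta ku_0/\theta .
\]
Put $f_j=u_j-\eta$. If the required inequality failed at $i$, then $f_{-1},f_0,f_1$ would be positive with $f_0^2<\theta f_{-1}f_1$. In that case $f_{-1}+f_1\ge2f_0/\sqrt\theta$, and
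\begin{align*}
u_0^2-\theta u_{-1}u_1&=(f_0^2-\theta f_{-1}f_1)+\eta\big(2f_0-\theta(f_{-1}+f_1)\big)-k\eta^2\\
&<-2(\sqrt\theta-1)\eta f_0-k\eta^2\ \le\ -\eta ku_0/\theta,
\end{align*}
where the last step uses $2(\sqrt\theta-1)\ge k/\theta$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $P^*$ be the cycle with restarts \eqref{eq:cycle}. Let $\ell$ be a positive integer, and put $w=\max\{1,\sigma\sqrt\ell\}$ and $\zeta_0=2^{-24}$. If
\[
\beta q\ell\ge4\qquad\text{and}\qquad\zeta:=\frac{\beta q\ell w}{n}\le\zeta_0,
\]
then $\lambda^*\le2/\ell$.
\end{lemma}
\begin{proof}
Note that $\ell\ge4$. Put $A=(1-\beta)I+\beta S$, $\varepsilon=\beta q/n$ and $k=\zeta/(64w^2)$, and write $\bar x$ for the average of the entries of $x$. With $Q=S$, the gapless iteration reads
\[
x_{t+1}=Ax_t+\beta q(\bar x_t\one-Sx_t)_+ .
\]
Start it from $x_0[i]=(1+k)^{-i^2/2}$, $-n/2<i\le n/2$. Then $x_t$ differs by a constant vector from the solution of
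\[
v_0=x_0,\qquad v_{t+1}=Av_t-\beta q\min\{Sv_t,\,\bar v_t\one\}.
\]
By induction $v_t\ge0$, and therefore
\begin{equation}\label{eq:v}
Av_t-\beta q\bar v_t\one\le v_{t+1}\le Av_t .
\end{equation}
Define the centered vector $y_t=v_t-\bar v_t\one$, its positive mass $m_t=\sum_i(y_t[i])_+$, and the smoothed height $g_t=\max(A^\ell v_t)$. Direct substitution gives
\begin{align}
\bar v_{t+1}&=(1-\beta q)\bar v_t+\varepsilon m_t,\label{eq:mean}\\
y_{t+1}[i]&=(1-\beta)y_t[i]+\beta\max\big\{y_t[i+1],\,(1-q)y_t[i+1]\big\}-\varepsilon m_t.\label{eq:y}
\end{align}
We prove three statements by induction on $t$:
\begin{enumerate}
\item[(I)] the set $\{y_t>0\}$ is an arc, and the values of $y_t$ on it, placed on $\mathbb Z$ and extended by zero, form a $k$-bump;
\item[(II)] $\beta q\bar v_t\le g_t/\ell$, and so $\bar v_t\le g_t/4$;
\item[(III)] $g_{j+1}\ge(1-2/\ell)g_j$ for all $j<t$.
\end{enumerate}

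\emph{The initial vector.} Extended by zero, $x_0$ is a $k$-bump. Lemma~\ref{lem:bump}(b), used with $0$ in place of $\beta$, gives (I). For every integer $i$ we have $v_0[i\bmod n]\ge1-ki^2/2$. Evaluating $A^\ell v_0$ at $-\lfloor\beta\ell\rfloor$ thus gives
\[
g_0\ge1-\tfrac k2(\sigma^2\ell+1)\ge1-kw^2\ge\tfrac12 .
\]
By Lemma~\ref{lem:bump}(a), $\beta q\bar v_0\le7\varepsilon/\sqrt k=56\sqrt\zeta/\ell\le g_0/\ell$, which is (II). Now assume (I)--(III) at time $t$.

\emph{The height of the peak.} If $t\ge\ell$, then \eqref{eq:v} gives $\max v_t\le g_{t-\ell}$. If $t<\ell$, it gives $\max v_t\le1\le2g_0$. Since $(1-2/\ell)^\ell\ge1/16$, statement (III) yields in both cases
\begin{equation}\label{eq:height}
\max y_t\le\max v_t\le32g_t .
\end{equation}

\emph{The mass of the peak.} By (I), Lemma~\ref{lem:bump}(a) and \eqref{eq:height},
\begin{equation}\label{eq:massup}
\varepsilon m_t\le\frac{224\,\varepsilon g_t}{\sqrt k}=1792\sqrt\zeta\,\frac{g_t}\ell\le\frac{g_t}{2\ell}.
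\end{equation}
For a lower bound, observe that each entry of $A^\ell$ is the sum of $b_\ell$ over a residue class modulo $n$. The superlevel sets of $b_\ell$ are intervals, and an interval of $L$ integers meets a residue class at most $L/n+1$ times. Integrating over levels and using Lemma~\ref{lem:binom}(a), we see that each entry is at most $1/n+1/w$. Since $v_t\le\bar v_t\one+(y_t)_+$ and $m_t\le n\bar v_t$,
\[
g_t\le2\bar v_t+m_t/w\le g_t/2+m_t/w .
\]
So $m_t\ge wg_t/2>0$. Using \eqref{eq:height} and $\sigma^2k\le w^2k/\ell=\varepsilon w/64$, we obtain
\begin{equation}\label{eq:masslow}
\varepsilon m_t\ge\frac{\varepsilon w}{64}\max y_t\ge\sigma^2k\max y_t .
\end{equation}

\emph{Statement (I) at time $t+1$.} Let $z$ be the bump in (I), with support $[a,b]$. This interval has at most $n-1$ points, since $y_t$ sums to zero. Let $u[i]=(1-\beta)z[i]+\beta z[i+1]$. By \eqref{eq:masslow} and Lemma~\ref{lem:bump}(b), $(u-\varepsilon m_t)_+$ is a $k$-bump supported in $[a-1,b]$. By \eqref{eq:y}, we have $y_{t+1}\le u-\varepsilon m_t$ on $[a-1,b]$, with equality except possibly at the two endpoints. At all other states $y_{t+1}\le0$. Lowering the two endpoint values to any nonnegative numbers preserves the definition of a $k$-bump, so (I) follows.

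\emph{Statement (III) at time $t+1$.} Since $v_t\ge0$, comparing coefficients with Lemma~\ref{lem:binom}(b) gives the Harnack-type inequality
\[
(1-\beta)(A^{\ell+1}v_t)[i]+\beta(A^{\ell+1}v_t)[i-1]\ge\frac{\ell+1}{\ell+2}\,(A^\ell v_t)[i].
\]
Hence $\max(A^{\ell+1}v_t)\ge(1-1/\ell)g_t$. By \eqref{eq:v} and (II),
\[
g_{t+1}\ge\max(A^{\ell+1}v_t)-\beta q\bar v_t\ge(1-2/\ell)g_t .
\]

\emph{Statement (II) at time $t+1$.} By \eqref{eq:mean}, (II), \eqref{eq:massup} and $\beta q\ge4/\ell$,
\[
\beta q\bar v_{t+1}\le(1-\beta q)\frac{g_t}\ell+\beta q\frac{g_t}{2\ell}\le\Big(1-\frac2\ell\Big)\frac{g_t}\ell\le\frac{g_{t+1}}\ell .
\]

This completes the induction. For every $t$ we now have
\[
\spn(x_t)\ge\max v_t-\bar v_t\ge\tfrac34g_t\ge\tfrac38(1-2/\ell)^t .
\]
Since $0<\spn(x_0)\le1$, Lemma~\ref{lem:transfer} gives $\lambda^*\le2/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
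We first estimate the parameters of \eqref{eq:cycle}. Let $h(d)$, $0\le d<n$, be the expected time for $P^*$ to reach the state $d$ steps ahead. Then $h(0)=0$ and $h(d)=1+(1-q)h(d-1)+q\bar h$. The solution is
\[
h(d)=n\,\frac{1-(1-q)^d}{1-(1-q)^n}\le n\qquad(d\ge1).
\]
Also $\spn(Kx)\le(1-\beta q)\spn(x)$ for all $x$. Therefore
\begin{equation}\label{eq:params}
H\le n/\beta,\qquad\tau\le\lceil1/(\beta q)\rceil .
\end{equation}

Take $C_0=500/\zeta_0^2$, $n=\lfloor\beta H_0\rfloor$, $u=\tau_0/C_0\ge1/\beta$ and $q=1/(\beta u)$. By \eqref{eq:params}, $H\le H_0$ and $\tau\le2u\le\tau_0$. Lemma~\ref{lem:ceiling} gives
\begin{equation}\label{eq:firstterm}
1/\lambda^*\ge(n-1)/(18\beta)\ge H_0/36 .
\end{equation}
The two conditions of Lemma~\ref{lem:cycle} read
\[
4u\le\ell\le R:=\min\big\{\zeta_0nu,\ (\zeta_0nu/\sigma)^{2/3}\big\}.
\]
We have $\zeta_0n\ge5$. Moreover, $\tau_0\le\kappa H_0^2$ gives $\sigma^2u\le\beta^2H_0^2/C_0\le\zeta_0^2n^2/125$. These two facts imply $R\ge5u$. So $\ell=\lfloor R\rfloor$ is allowed, and $1/\lambda^*\ge R/4$.

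Since $nu\ge\beta H_0\tau_0/(2C_0)$ and $\beta^2/\sigma^2=\kappa$, the number $R$ is at least an absolute constant times
\[
\min\big\{\beta H_0\tau_0,\ \kappa^{1/3}(H_0\tau_0)^{2/3}\big\}.
\]
If $\beta\ge1/2$, removing the factor $\beta$ changes this minimum by at most a factor of $2$. If $\beta<1/2$, then $\kappa\le2\beta\le\beta^3H_0\tau_0$, so the second term is the smaller one and removing $\beta$ changes nothing. Together with \eqref{eq:firstterm}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In (a), the upper bounds on $1/\lambda^*$ follow from Theorem~\ref{thm:main} and \eqref{eq:params}. For the lower bounds, take $\ell=\lfloor(\zeta_0n^2/(\beta\sigma))^{2/3}\rfloor$ if $\alpha<1$ and $\ell=\lfloor\zeta_0n^2\rfloor$ if $\alpha=1$. The conditions of Lemma~\ref{lem:cycle} hold for all large $n$. For (b), Theorem~\ref{thm:main} gives
\[
\gamma_\alpha(1-\lambda^*)\ge\gamma+(1-\alpha)(1-\gamma)-\frac{18\alpha\gamma}{n-1}.\qedhere
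\]
\end{proof}

\section{Characterization of the convergence rate}

\citet{source} describe their rate by the second eigenvalue of a Laplacian that changes with time. For reversible chains, the guaranteed gain has an exact spectral description in terms of $P^*$ alone. The \emph{grounded Laplacian} at $s$ is $I-P^*$ with row and column $s$ deleted. If $P^*$ is reversible, its eigenvalues are real. Let $\lambda_{\rm gr}$ be the smallest of them over all states $s$.

\begin{theorem}\label{thm:rev}
Suppose that $P^*$ is reversible and that $K$ has no negative eigenvalue, as is the case whenever $\alpha\le1/2$. Then
\[
\lambda^*=\beta\lambda_{\rm gr}.
\]
Moreover, every MDP satisfying Assumption~\ref{as:main} with this chain obeys the one-step bound
\begin{equation}\label{eq:onestep}
\big\|(\max e_{t+1})\one-e_{t+1}\big\|_\mu\le\gamma_\alpha(1-\beta\lambda_{\rm gr})\,\big\|(\max e_t)\one-e_t\big\|_\mu .
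\end{equation}
\end{theorem}

So the optimal rate is attained in a fixed $L^2$ norm, once the error is centered at its maximum instead of its mean. The operator estimate in the proof is the one used for moving targets by \citet{oliveira} and \citet{oliveiraperes}.

\begin{proof}
Since $\beta\le\alpha$ and the eigenvalues of $K$ are at least $1-2\beta$, the condition $\alpha\le1/2$ does suffice. Under the hypothesis, $K$ is self-adjoint and positive semidefinite on $L^2(\mu)$, and $\rho=1-\beta\lambda_{\rm gr}$ is the largest spectral radius of a matrix $K^{(s)}$. Lemma~\ref{lem:eigen} gives $\lambda^*\le\beta\lambda_{\rm gr}$.

Let $J_s$ be the orthogonal projection that sets entry $s$ to zero. Then $\|K^{1/2}J_s\|_\mu^2=\|J_sKJ_s\|_\mu\le\rho$, and hence
\[
\|J_{s'}KJ_s\|_\mu\le\|J_{s'}K^{1/2}\|_\mu\,\|K^{1/2}J_s\|_\mu\le\rho\qquad\text{for all }s,s'.
\]
The vector $y_t=(\max x_t)\one-x_t$ is nonnegative and vanishes at some state $s_t$. From $\max x_{t+1}\le\max x_t$ and $x_{t+1}\ge Kx_t$ we get $y_{t+1}\le Ky_t$. Therefore
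\[
0\le y_{t+1}\le J_{s_{t+1}}KJ_{s_t}y_t,
\]
which proves \eqref{eq:onestep}. Since $\sqrt{\mu_{\min}}\,\spn(x_t)\le\|y_t\|_\mu\le\spn(x_t)$, the number $\beta\lambda_{\rm gr}$ is admissible with $C=\mu_{\min}^{-1/2}$.
\end{proof}

The row sums of $(I-K^{(s)})^{-1}$ are expected hitting times, so $1/(1-\rho)\le H$. The chains of Theorem~\ref{thm:rev} therefore satisfy $H/18\le1/\lambda^*\le H$, whatever their mixing time, and they attain the lower end of Theorem~\ref{thm:main} up to a constant. For example, $P^*=\one\one^\top/n$ has $\lambda^*=\beta/n$, although the spectral gap of $K$ is $\beta$.

\section{Conclusion}

We determined how much the optimal chain can add to the rate of Value Iteration in the norm given by an absolute probability sequence. The gain never exceeds $18/H$. For reversible chains with $\alpha\le1/2$, it is $\beta$ times a grounded Laplacian eigenvalue. Over all chains with given hitting and mixing times, its worst-case order for fixed $\gamma$ and fixed $\alpha<1$ is $1/(H+(H\tau)^{2/3})$.

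Our convergence bounds start from $\spn(e_0)$, and we leave open whether the same rates hold starting from the smaller quantity $\|\Delta_0\|_{p_0}$. It would also be interesting to find $\lambda^*$ up to constants for each individual nonreversible chain, and to decide whether learning rates that vary with the state can remove the two-thirds term.

\end{document}
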